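# THE EXTENSION HYPOTHESIS IN CONSTRAINED PSEUDOCONVEX MINIMIZATION: AN EXACT CONSTANT AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

UDC 519.853

This note concerns the problem

$$\min_{x\in D} f(x), \tag{1}$$

in which $D\subset\mathbb R^n$ is convex and compact, and $f$ is continuously differentiable near $D$, with gradient $g$. The function is pseudoconvex on $D$: if $x,y\in D$ and $\langle g(x),y-x\rangle\ge0$, then $f(y)\ge f(x)$.

Throughout, $x^*$ is a solution of (1), $f^*=f(x^*)$, $\eta$ is the diameter of $D$, and $\Delta>0$ is an upper bound for $f-f^*$ on $D$. We write $\nu(x)=g(x)/\|g(x)\|$, $B$ for the closed unit ball, and $c,C$ for positive absolute constants. A point $x\in D$ with $f(x)-f^*\le\delta$ is a *$\delta$-solution*.

**Definition 1** (see [3]). *Condition A* with constant $\varkappa>0$ means that $f(x)-\varkappa\|x\|^2$ is concave on $D$.

We put $K=2\varkappa$. Condition A holds if $g$ is $K$-Lipschitz or if $\nabla^2f\preceq KI$ on $D$, and it implies

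$$f(y)\le f(x)+\langle g(x),y-x\rangle+\varkappa\|y-x\|^2\quad\forall x,y\in D. \tag{2}$$

Gabidullina [3] obtained the estimate $f(x_k)-f^*=O(1/k)$, with a constant independent of $n$, for an inexact gradient projection method under three hypotheses:

(A) Condition A holds on $D$;

(G) $0<\theta\le\|g(x)\|\le\gamma$ on $D$;

(E) $f$ has a pseudoconvex extension to $\mathbb R^n$ with a Lipschitz constant $M$.

Only (E) involves points outside $D$. It enters the proof through the inequality (cf. [12])

$$f(x)-f(y)\le M\langle\nu(x),x-y\rangle\quad\text{for }x,y\in D,\ f(x)>f(y). \tag{3}$$

Convex Lipschitz functions always have convex Lipschitz extensions. In contrast, De Bernardi and Veselý [2] showed that every convex body of dimension at least two carries a Lipschitz quasiconvex function with no Lipschitz quasiconvex extension. Recent complexity results for quasar-convex functions [6, 10] assume an inequality similar to (3) with $y=x^*$. The lower bounds in [6] concern unconstrained problems, and so do not cover (G).

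We determine how far (E) can be dispensed with.

1) If $D$ has interior points, then (A) and (G) imply (E), with a possibly nondifferentiable extension. For $\theta<\gamma$ we find the exact best value of $M$ in terms of $\varkappa,\theta,\gamma,\Delta$.

2) For such sets, with $\varkappa=\gamma=1$ and bounded diameter, a factor $\theta^{-2}$ in the error is unavoidable. With exact projections and fixed parameters, the worst-case error of the method of [3] has order $\min\{1,\theta^{-2}k^{-1}\}$. In dimension $2k+4$, every deterministic method making $k$ queries in $D$ has worst-case error at least $c\min\{1,\theta^{-2}k^{-2}\}$.

3) If (E) is dropped together with either the interior point or the bound $\theta$, then no method querying in $D$, even a randomized one, has a dimension-free rate. Without $\theta$ we find the exact order of the complexity in the dimension, the accuracy, and the radius of a ball contained in $D$.

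The extension in [3] is not said to be differentiable, so we use the usual derivative-free form of pseudoconvexity. For differentiable functions it agrees with the one above.

**Definition 2.** A function $\tilde f$ on $\mathbb R^n$ is *pseudoconvex* if, whenever $\tilde f(y)<\tilde f(z)$, there is $\beta>0$ such that $\tilde f(z+t(y-z))\le\tilde f(z)-\beta t$ for all small $t>0$.

The standard proof of (3) projects $y$ onto the tangent hyperplane at $x$, and the projection may leave $D$. We apply this device only to nearby points and then integrate.

**Lemma 1.** *Suppose*

1) *$D$ has interior points,*

2) *hypotheses* (A) *and* (G) *hold.*

*Put $\mu=\theta^2/(\gamma+K\eta)$. Then for $x,y\in D$*

$$\langle g(x),x-y\rangle\ge\frac{\|g(x)\|^2}{K}\Big(1-e^{-K(f(x)-f(y))/\gamma^2}\Big)\quad\text{if }f(x)>f(y), \tag{4}$$

$$f(x)-f(y)\ge\mu\langle\nu(y),x-y\rangle\quad\text{if }\langle\nu(y),x-y\rangle\ge0. \tag{5}$$

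**Proof.** When $\langle\nu(y),x-y\rangle=0$, inequality (5) follows from pseudoconvexity. In the other cases continuity allows us to take $x$ and $y$ interior. Put $z_t=y+t(x-y)$ and $p(t)=\langle g(z_t),x-y\rangle$ for $t\in[0,1]$.

Let $p(\bar t)>0$ and $t>\bar t$. Choose $t'\in(\bar t,t)$ with $p>0$ on $[\bar t,t']$. Then $f(z_t)\ge f(z_{t'})>f(z_{\bar t})$, and pseudoconvexity at $z_t$ forces $p(t)>0$. Thus

$$W(t)=\|g(z_t)\|^2/p(t)$$

is positive and continuous on $[\bar t,1]$. We claim that $W(t)-Kt$ is nonincreasing there.

For $t\in[\bar t,1)$ and small $h>0$ put $a=\|g(z_t)\|$, $b=\|g(z_{t+h})\|$, $P=hp(t)$, and $P'=hp(t+h)$. The points

$$z'=z_t+\frac{P'}{b^2}\,g(z_{t+h}),\qquad z''=z_{t+h}-\frac{P}{ab}\,g(z_{t+h})$$

are within $h\|x-y\|$ of the segment, and hence belong to $D$. They satisfy $\langle g(z_{t+h}),z'-z_{t+h}\rangle=0$ and $\langle g(z_t),z''-z_t\rangle\ge0$. Pseudoconvexity and (2) give

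$$f(z_{t+h})\le f(z')\le f(z_t)+P'a/b+\varkappa P'^2/b^2,$$

$$f(z_t)\le f(z'')\le f(z_{t+h})-Pb/a+\varkappa P^2/a^2.$$

Adding these and dividing by $hab$, we get

$$\frac1h\Big(\frac1{W(t)}-\frac1{W(t+h)}\Big)\le\frac{\varkappa}{ab}\Big(\frac{p(t)^2}{a^2}+\frac{p(t+h)^2}{b^2}\Big).$$

The right side tends to $K/W(t)^2$ as $h\to0$. The upper right Dini derivative of $W$ is therefore at most $K$ everywhere on $[\bar t,1)$, which proves the claim.

If $s=\langle\nu(y),x-y\rangle>0$, then $W(t)\le W(0)+K\le\gamma/s+K$ on $[0,1]$. Since $s\le\eta$, we have $p(t)\ge\mu s$, and integration gives (5).

If $f(x)>f(y)$, then $p(1)>0$. Inequality (4) is immediate when $W(1)\le K$. Otherwise $p(t)\le\gamma^2/(W(1)-K(1-t))$ for all $t$: this follows from the claim where $p(t)>0$, and is trivial elsewhere. Integration gives

$$f(x)-f(y)\le-\frac{\gamma^2}{K}\ln\Big(1-\frac K{W(1)}\Big),$$

which is (4). ∎

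The extremal examples will be functions of two variables with straight level lines.

**Lemma 2.** *Let $p,q$ be positive $C^\infty$ functions on $\mathbb R$ whose derivatives have compact support. Then on some strip $|t|<t_1$ there is a pseudoconvex $C^\infty$ function $\Phi(u,t)$ with positive first partial derivatives such that $\Phi(0,0)=0$ and*

$$\nabla\Phi(u,0)=(p,q),\qquad\nabla^2\Phi(u,0)=\begin{pmatrix}p'&q'\\ q'&(q^2/p)'\end{pmatrix}.$$

**Proof.** Put $b=q/p$. For small $|t|$ the map $s\mapsto s-tb(s)$ is an increasing diffeomorphism of $\mathbb R$. Let $S(\cdot,t)$ be its inverse, and set $\Phi=\int_0^Sp(s)\,ds$. Then

$$\nabla\Phi=\frac{(p(S),q(S))}{1-tb'(S)}. \tag{6}$$

At $t=0$ we have $S=u$ and $S_t=b$, so that $\Phi_{tt}=q'b+qb'=(q^2/p)'$. The other entries follow directly from (6).

Let $s=S(u,t)$. The inequality $\langle\nabla\Phi(u,t),(u'-u,t'-t)\rangle\ge0$ says that $u'+t'b(s)\ge u+tb(s)=s$. This is equivalent to $S(u',t')\ge s$, which proves pseudoconvexity. ∎

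**Extension Theorem.** *Under the hypotheses of Lemma 1, $f$ has an extension from $D$ to $\mathbb R^n$ that is quasiconvex, pseudoconvex in the sense of Definition 2, and Lipschitz with constant*

$$M=\frac{2\varkappa\Delta}{\theta\,\big(1-e^{-2\varkappa\Delta/\gamma^2}\big)}. \tag{7}$$

*Inequality* (3) *holds with this constant. Conversely, for any $\varkappa,\Delta>0$, $0<\theta<\gamma$, and $M'<M$, there is a $C^\infty$ function on a plane rectangle that satisfies the hypotheses with these parameters and has no $M'$-Lipschitz quasiconvex extension.*

Note that $\gamma^2/\theta\le M\le(\gamma^2+2\varkappa\Delta)/\theta$, however thin $D$ may be.

**Proof.** *Existence.* The function $r\mapsto1-e^{-Kr/\gamma^2}$ is concave and vanishes at zero. Comparing it with its chord on $[0,\Delta]$, we deduce (3) from (4).

We now adapt the supremum construction used for boundedly lower subdifferentiable functions [9, 12]. Let $h(s)=Ms$ for $s\le0$ and $h(s)=\mu s$ for $s\ge0$, where $\mu\le M$. Put

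$$\tilde f(z)=\max_{x\in D}\big[f(x)+h(\langle\nu(x),z-x\rangle)\big].$$

Every term is quasiconvex and $M$-Lipschitz in $z$, and hence so is $\tilde f$. For $z\in D$ no term exceeds $f(z)$, by (3) and (5), and the term $x=z$ equals $f(z)$.

Let $\tilde f(y)=\tilde f(z)-r$ with $r>0$. Fix $x\in D$ and define $s$ by $f(x)+h(s)=\tilde f(z)$. The function $\langle\nu(x),\cdot-x\rangle$ is at most $s$ at $z$ and at most $s-r/M$ at $y$. It is therefore at most $s-tr/M$ at $z+t(y-z)$, for $t\in[0,1]$. Since $x$ is arbitrary,

$$\tilde f(z+t(y-z))\le\tilde f(z)-t\mu r/M.$$

*Sharpness.* Let $\tilde f$ be any $M'$-Lipschitz quasiconvex extension, and let $x$ be interior to $D$. If $\langle g(x),z-x\rangle>0$, then $\tilde f(z)>f(x)$, since otherwise $\tilde f\le f(x)$ on $[x,z]$. By continuity $\tilde f\ge f(x)$ on the tangent hyperplane at $x$. Projecting $y$ onto this hyperplane gives (3) with the constant $M'$.

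Take $K'\in(0,K)$, $\Delta'\in(0,\Delta)$, and a smooth function $q_1:\mathbb R\to(\theta,\gamma)$. There is a unique $\xi>0$ for which

$$p_1(v)=\frac{q_1(v)^2}{\xi+K'v}\quad\text{satisfies}\quad\int_0^1p_1(v)\,dv=\Delta'.$$

Apply Lemma 2 to functions that coincide near $[0,R]$ with $p(u)=p_1(u/R)/R$ and $q(u)=q_1(u/R)$. Here $(q^2/p)'=K'$. On the segment $[0,R]\times\{0\}$, as $R\to\infty$,

$$\nabla\Phi=(0,q)+O(1/R),\qquad\nabla^2\Phi=\operatorname{diag}(0,K')+O(1/R).$$

Fix a large $R$, and let $D$ be a sufficiently small rectangular neighborhood of the segment. Then $f=\Phi$ satisfies (A), (G), and $f-f^*\le\Delta$. For $x=(R,0)$ and $y=(0,0)$, inequality (3) yields

$$M'\ge\frac{\Delta'\|g(x)\|}{p_1(1)}\ge\frac{\Delta'(\xi+K')}{q_1(1)}.$$

Now let $K'\to K$, $\Delta'\to\Delta$, $q_1(1)\to\theta$, and $q_1\to\gamma$ pointwise on $[0,1)$. The integral defining $\xi$ is strictly decreasing in $\xi$, so $\xi$ tends to the root of $(\gamma^2/K)\ln(1+K/\xi)=\Delta$. Consequently $\xi+K'\to K/(1-e^{-K\Delta/\gamma^2})$, and the lower bound for $M'$ tends to (7). ∎

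The rectangles just used may be long. For the rate estimates we need an example of bounded size. Fix a nonincreasing $C^\infty$ function $\chi$ equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$.

**Example.** Let $0<\theta\le1/8$ and $0<\alpha\le1$. In Lemma 2 take

$$q(u)=2\theta+c_0\chi(64u),\qquad p=\alpha q^2,$$

where the absolute constant $c_0\in(0,1/4]$ is chosen so that $|q'|\le1/2$. Then $|p'|\le1/2$ and $(q^2/p)'=0$. Hence there is $t_0\in(0,1]$ such that

$$\theta\le\|\nabla\Phi\|\le1,\qquad\|\nabla^2\Phi\|\le2\quad\text{on }[0,1]\times[0,t_0]. \tag{8}$$

Since $S\ge u$ for $t\ge0$, formula (6) and the definition of $\Phi$ give, with $c_1=c_0^2/128$,

$$\nabla\Phi=(4\alpha\theta^2,2\theta),\qquad\Phi\ge c_1\alpha\quad\text{for }u\ge1/64,\ 0\le t\le t_0. \tag{9}$$

We next recall the method covered by the convergence theorem of [3].

**Algorithm.** Fix $x_0\in D$, $\varepsilon>0$, $\lambda\in(0,1)$, and $\sigma\in(0,1]$.

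0. Put $\varphi_k(x)=\langle g(x_k),x-x_k\rangle+\varepsilon\|x-x_k\|^2$. Find $y_k\in D$ with $\varphi_k(y_k)\le\sigma\min_D\varphi_k$, and let $s_k=y_k-x_k$.

1. Let $\lambda_k$ be the largest $t\in\{\lambda,\lambda^2,\ldots\}$ with $f(x_k)-f(x_k+ts_k)\ge-t(1-\lambda)\langle g(x_k),s_k\rangle$. Put $x_{k+1}=x_k+\lambda_ks_k$.

**Convergence Theorem.** *Suppose the hypotheses of Lemma 1 are satisfied. Put $H=M/\theta\le(\gamma^2+2\varkappa\Delta)/\theta^2$, with $M$ from* (7), *and $\underline\lambda=\min\{\lambda,\lambda^2\varepsilon/\varkappa\}$. Then for $k\ge1$*

$$f(x_k)-f^*\le\frac{H^2(4\varepsilon\eta^2+2\gamma\eta)}{\sigma\underline\lambda(1-\lambda)k}. \tag{10}$$

*If $\sigma=1$, then also*

$$f(x_k)-f^*\le\frac{H}{\underline\lambda k}\Big(\varepsilon\eta^2+\frac{\Delta}{1-\lambda}\Big). \tag{11}$$

*Conversely, let $\sigma=1$, $0<\theta\le1/8$, and $k\ge1$. There is such a problem on a rectangle in the unit square, with $\varkappa=\gamma=1$, and a starting point for which $f(x_k)-f^*\ge c\min\{1,\varepsilon/(\theta^2k)\}$.*

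**Proof.** Once (3) is available the upper estimates follow by standard arguments, and for (10) we follow [3]. Put $\delta_k=f(x_k)-f^*$, $P_k=-\langle g(x_k),s_k\rangle$, and $\Gamma_k=\langle g(x_k),x_k-x^*\rangle$. We may assume $\delta_k>0$, so that $\Gamma_k\ge\delta_k/H$.

Since $P_k\ge\varepsilon\|s_k\|^2$, inequality (2) shows that Step 1 accepts any trial value $t\le\lambda\varepsilon/\varkappa$. Thus $\lambda_k\ge\underline\lambda$. Evaluating $\varphi_k$ at $x_k+t(x^*-x_k)$ with $t=\Gamma_k/(2\varepsilon\eta^2+\gamma\eta)\le1$ gives

$$P_k\ge\frac{\sigma\Gamma_k^2}{4\varepsilon\eta^2+2\gamma\eta}.$$

Together with $\delta_k-\delta_{k+1}\ge\underline\lambda(1-\lambda)P_k$, this bounds $1/\delta_{k+1}-1/\delta_k$ from below and proves (10).

If $\sigma=1$, then $\langle g(x_k)+2\varepsilon s_k,x^*-y_k\rangle\ge0$, whence

$$\varepsilon\|x_{k+1}-x^*\|^2-\varepsilon\|x_k-x^*\|^2\le\lambda_k(P_k-\Gamma_k)\le\frac{\delta_k-\delta_{k+1}}{1-\lambda}-\frac{\underline\lambda\delta_k}{H}.$$

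Summation and the monotonicity of $\delta_k$ give (11).

For the converse take the Example on $[0,1]\times[0,t_0]$, with $\alpha=\min\{1,\varepsilon/(4\theta^2k)\}$ and $x_0=(1,0)$. The point $y_j$ is the projection of $x_j-g(x_j)/(2\varepsilon)$, so the iterates remain on the side $t=0$. By (9), each step from a point with $u\ge1/2$ has length at most $2\alpha\theta^2/\varepsilon\le1/(2k)$. Hence $u\ge1/2$ at $x_k$ and $f(x_k)\ge c_1\alpha$, whereas $f^*=0$. ∎

We turn to lower bounds for arbitrary methods.

**Definition 3.** A *method* knows $D$ and the constants of the problem. At each query it chooses a point of $D$ and learns the germ of $f$ there, including the value and all existing derivatives. It finishes by naming a point of $D$.

The hard feasible sets have exponentially many sharp vertices. Near each vertex, one affine function of unit slope controls many steep affine functions. An objective can then fall by a fixed amount near a hidden vertex while its gradient stays bounded on $D$.

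**Lemma 3.** *Suppose*

1) *$m,J\ge1$ are integers, $T=mJ$, and $d=2^{-J}$,*

2) *$n\ge2m+1$, $0<\rho\le1/2$, and $\omega=d/(8\max\{d^{-2},\rho\sqrt m\})$.*

*Then there is a convex compact set $D$ with $\rho B\subset D\subset\sqrt2B$ and the following property. For each $a\in\{-1,1\}^T$ there are affine functions $\ell_a,\xi_1,\ldots,\xi_T$, where $\xi_j$ depends only on $a_1,\ldots,a_{j-1}$, such that $\|\nabla\ell_a\|=1$, $\min_D\ell_a=0$, $\max_D\ell_a\le2$, and*

$$x\in D,\ \ \ell_a(x)\le\omega\quad\Longrightarrow\quad a_j\xi_j(x)\ge d/2\ \ \forall j. \tag{12}$$

*For $J=1$ the functions $\xi_j$ do not depend on $a$, and $\|\nabla\xi_j\|=\sqrt m$.*

**Proof.** By comparison of volumes, a maximal $d$-separated subset of the unit ball of $\mathbb R^m$ has at least $d^{-m}=2^T$ points. Lifting them to a hemisphere, we obtain unit vectors $u_a\in\mathbb R^{m+1}$ at mutual distances at least $d$.

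Write $x=(u,w/\sqrt m,v)$, with $u\in\mathbb R^{m+1}$ and $w\in\mathbb R^m$. Define $w_a\in[-1,1]^m$ by $(w_a)_i=\sum_{l=1}^Ja_{(l-1)m+i}2^{-l}$, and put

$$x_a=(u_a,w_a/\sqrt m,0),\qquad D=\operatorname{conv}\big(\rho B\cup\{x_a\}_a\big),\qquad\ell_a(x)=1-\langle u_a,u\rangle.$$

The assertions about $D$ and $\ell_a$ are immediate. We also have

$$\|w-w_a\|_\infty\le4\max\{d^{-2},\rho\sqrt m\}\,\ell_a(x)\quad\forall x\in D. \tag{13}$$

Indeed, by convexity it suffices to check the points that generate $D$. At $x_a$ both sides vanish. At $x_b$ with $b\ne a$, the left side is at most 2 and $\ell_a\ge d^2/2$. On $\rho B$, the left side is at most $1+\rho\sqrt m$ and $\ell_a\ge1/2$.

For $j=(l-1)m+i$ with $1\le i\le m$, set

$$\xi_j(x)=w_i-\sum_{l'<l}a_{(l'-1)m+i}2^{-l'}.$$

Then $a_j\xi_j(x_a)\ge2^{-l}-\sum_{l<l'\le J}2^{-l'}=d$, and (12) follows from (13). ∎

**Complexity Theorem 1.** *Let $0<\theta\le1/8$ and $k\ge1$. There is a convex compact set $D\subset2B\subset\mathbb R^{2k+4}$ with interior points on which the following holds. For every deterministic method making $k$ queries there is a pseudoconvex $f$, with 2-Lipschitz gradient and $\theta\le\|g\|\le1$ on $D$, such that the output $\hat x$ satisfies*

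$$f(\hat x)-f^*\ge c\min\{1,\theta^{-2}k^{-2}\}.$$

**Proof.** We combine Lemma 3 and the Example with the resisting oracle of [11] and the local smoothing of [5].

Let $D_0$ be the set of Lemma 3 for $m=k+1$, $J=1$, $n=2m+1$, and $\rho=1/(2\sqrt m)$. Then $\omega=1/64$. Take $\Phi$ and $t_0$ from the Example with $\alpha=\min\{1,(12800\,\theta^2m^2)^{-1}\}$, and let $D=D_0\times[0,t_0]$.

For signs $a$ and a permutation $i_1,\ldots,i_m$ of $1,\ldots,m$, define

$$h_j=\frac18\Big(1-\frac j{2m}\Big)-a_{i_j}\xi_{i_j},\qquad F=\max\{h_1,\ldots,h_m,\ell_a/64\},$$

$$G(x)=64\min_z\Big(F(z)+\frac{\|z-x\|^2}{2\zeta}\Big)+\frac{\zeta}{128},\qquad\zeta=\frac1{100m^2}.$$

By the standard properties of the Moreau envelope, $G$ is convex, $\|\nabla G\|\le64\sqrt m$, and $\nabla G$ is $6400m^2$-Lipschitz. The same operation applied to $\ell_a/64$ returns $\ell_a$, so $G\ge\ell_a$.

All pieces of $F$ are $\sqrt m$-Lipschitz, and the minimizing $z$ is within $\zeta\sqrt m$ of $x$. Moreover, $2\zeta m<1/(32m)$. Hence pieces that lie at least $1/(32m)$ below $F$ at $x$ can be deleted without changing $G$ near $x$. In particular, if $x\in D_0$ and $\ell_a(x)\le\omega$, then all $h_j(x)\le-1/8$ by (12), and $G=\ell_a$ near $x$.

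Put $f(x,t)=\Phi(G(x),t)$. Since $\Phi_u>0$ and $G$ is convex, the inequality $\langle\nabla f(x,t),(x'-x,t'-t)\rangle\ge0$ implies

$$\Phi_u\,(G(x')-G(x))+\Phi_t\,(t'-t)\ge0.$$

Thus $f$ inherits pseudoconvexity from $\Phi$.

On the part of $D$ where $\ell_a\le\omega$ we have $f=\Phi(\ell_a,t)$, and the required bounds follow from (8). On the part where $\ell_a\ge\omega$, formula (9) gives $\nabla f=(4\alpha\theta^2\nabla G,2\theta)$, and they follow from the choice of $\alpha$. The two parts are cut from $D$ by a hyperplane, so $\nabla f$ is 2-Lipschitz on all of $D$. Also $f^*=0$.

Count the output as query number $m$. When the $j$th point $(x,t)$ is presented, choose as $i_j$ an unused index maximizing $|\xi_i(x)|$, and choose its sign so that $a_{i_j}\xi_{i_j}(x)\le0$. Whatever choices are made later,

$$h_j(x)\ge\frac1{16},\qquad\frac{\ell_a(x)}{64}\le\frac1{32},\qquad h_{j'}(x)\le h_j(x)-\frac1{16m}\quad(j'>j).$$

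The germ of $f$ at this point is therefore determined by $h_1,\ldots,h_j$, and all answers are consistent with the final function. By (12), $\ell_a>\omega$ at the output. Now (9) gives $f(\hat x)\ge c_1\alpha$. ∎

**Remark 1.** If $D\subset2B$ and $f$ has a 1-Lipschitz quasiconvex extension, the normalized projected gradient method finds a $\delta$-solution in $O(\delta^{-2})$ queries for all $n$ and $\theta$ (cf. [8]). Complexity Theorem 1 shows that under (A) and (G) alone a deterministic method may need $c/\theta$ queries to reach even a fixed small accuracy.

We now remove the lower bound on the gradient. Consider the problems (1) with

$$\rho B\subset D\subset2B\subset\mathbb R^n,\qquad\|g\|\le1\text{ on }D,\qquad\text{Condition A with }\varkappa=1. \tag{14}$$

Let $N(n,\rho,\delta)$ be the least number of queries with which a randomized method can find a $\delta$-solution of each such problem with probability at least $1/2$.

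**Complexity Theorem 2.** *There is an absolute constant $\bar\delta>0$ such that for $n\ge3$, $0<\rho\le1/2$, and $0<\delta\le\bar\delta$*

$$c\,n\ln(1+Q)\le N(n,\rho,\delta)\le C\,n\ln(1+Q),\qquad Q=\frac1{\delta^2\max\{1,n\rho^2\}}.$$

*The lower bound holds already for $C^\infty$ functions. The upper bound is attained by deterministic methods that use only values and gradients.*

Thus the complexity has order $n\ln(1/\delta)$ when $\rho\le n^{-1/2}$, and order $(\rho\delta)^{-2}$ when $n\ge(\rho\delta)^{-2}$.

**Proof.** We have $n\ln(1+Q)\ge\ln(1+nQ)\ge\ln(1+\delta^{-2})$. Additive constants can therefore be absorbed by taking $\bar\delta\le2^{-8}$ small enough.

I. *The lower bound.* Take the objects of Lemma 3, and suppose that $\delta\le\omega/4$, that is,

$$32\delta\le d^3,\qquad32\delta\rho\sqrt m\le d. \tag{15}$$

We prove that $N\ge T/4-1$ by a reduction to guessing a string, as was done for convex functions in [1].

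Let $\operatorname{sm}(s,t)$ be the average of $\max\{s+r,t\}$ over $r$ with an even $C^\infty$ density supported in $[-1/4,1/4]$. This function is smooth, convex, and nondecreasing in each argument. It lies between $\max\{s,t\}$ and $\max\{s,t\}+1/4$, and equals $\max\{s,t\}$ when $|s-t|\ge1/4$.

Put $h_j=1-4a_j\xi_j/d$. Let $\Lambda\ge2$ bound all these functions on $D$, for all $a$, and let $\beta=1/(2\Lambda+2)$. Define

$$F_{T+1}=\ell_a,\qquad F_j=\operatorname{sm}(h_j,\beta F_{j+1}),\qquad G_a=\beta^{-T}F_1.$$

The function $G_a$ is smooth and convex, and $G_a\ge\ell_a$. By downward induction $0\le F_j\le\Lambda+1$ on $D$, so $0\le\beta F_{j+1}\le1/2$ there. If $x\in D$ and $\ell_a(x)\le\omega$, then all $h_j(x)\le-1$ by (12), and $G_a=\ell_a$ near $x$.

Let $\psi(s)=\frac12\int_0^s\chi(r/\omega)\,dr$. This function is concave and nondecreasing, has slope at most $1/2$, and equals a constant $\psi(\omega)\ge\omega/4$ for $s\ge\omega$. Hence near $D$

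$$f_a:=\psi(G_a)+\tau G_a=\psi(\ell_a)+\tau G_a.$$

For $\tau>0$ the first expression is a function with positive derivative composed with a convex function, so $f_a$ is pseudoconvex. The second expression shows that (14) holds for all $a$ if $\tau$ is small enough. Also $f_a^*=0$.

Call $j$ a *mismatch* at $x\in D$ if $a_j\xi_j(x)\le0$. In that case $\ell_a(x)>\omega$, so $f_a(x)>\delta$ and $\psi(\ell_a)$ is constant near $x$. Moreover $h_j(x)\ge1$, so $F_j=h_j$ near $x$. Consequently the germ of $f_a$ at $x$ depends only on $a_1,\ldots,a_j$.

Fix the random choices of a method with $N$ queries, and let $a$ be uniformly distributed. For each query, and for the output, inspect $j=1,2,\ldots$ up to the first mismatch, uncovering each $a_j$ not yet seen. The uncovered signs determine all the answers. Just before $a_j$ is uncovered, the number $\xi_j(x)$ is already determined, so $j$ is a mismatch with conditional probability at least $1/2$.

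At most $N+1$ mismatches are encountered. The expected number of uncovered signs is therefore at most $2(N+1)$. A $\delta$-solution has no mismatch and uncovers all $T$ signs. The probability of success is thus at most $2(N+1)/T$. Averaging over the choices of the method gives $N\ge T/4-1$.

It remains to choose $m$ and $J$. If $Q\ge2^{16}$, take

$$m=\lfloor(n-1)/2\rfloor,\qquad J=\big\lfloor\tfrac13\log_2(\sqrt Q/32)\big\rfloor\ge1.$$

Both $\delta$ and $\delta\rho\sqrt m$ are at most $Q^{-1/2}$, so (15) holds. If $Q<2^{16}$, then $n\rho^2>1$ and $nQ=(\delta\rho)^{-2}\ge2^{18}$. Take $J=1$ and $m=\lfloor2^{-18}nQ\rfloor$. Then $1\le m\le n/4$, and again (15) holds. In both cases $T\ge cn\ln(1+Q)$.

II. *The upper bound.* Here classical methods suffice; for the convex case see [11, 14]. The set $S=x^*+(\delta/4)(D-x^*)$ consists of $\delta$-solutions. It contains a ball $z+rB$ with $r=\delta\rho/4$ and $\|z\|\le2$.

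At a trial point $x_i$ that is not a $\delta$-solution we obtain a unit vector $\nu_i$ with $\langle\nu_i,x-x_i\rangle\le0$ for all $x\in S$. It is $\nu(x_i)$ if $x_i\in D$. Otherwise it is a normal separating $x_i$ from $D$, which costs no query. In particular $\langle\nu_i,x_i-z\rangle\ge r$. We output the best feasible trial point, so it suffices to bound the number $N$ of initial trials that are not $\delta$-solutions.

Suppose $n\rho^2\le1$. Apply the center of gravity method, starting from $D$. By Grünbaum's theorem [4], a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Hence $(\delta/4)^n\le(1-1/e)^N$, as required.

Suppose $n\rho^2>1$, so that $Q=1/(16nr^2)$. If $nr^2\ge1$, start at zero and put $x_{i+1}=x_i-r\nu_i$. Each step decreases $\|x_i-z\|^2$ by at least $r^2$. Thus $N\le4/r^2=64nQ$, and here $Q\le1/16$.

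If $nr^2<1$, apply the center of gravity method starting from $3B$. After $N$ cuts the remaining set contains $z+U$, where

$$U=\{u\in B:\ |\langle\nu_i,u\rangle|\le r,\ i=1,\ldots,N\}.$$

The centered Gaussian measure with covariance $(r/2)^2I$ gives mass at least $3/4$ to $B$ and at least $0.95$ to each slab. By the Khatri–Šidák inequality [7, 13], the Gaussian measure of the intersection of a symmetric convex set and a symmetric slab is at least the product of their measures. Bounding the density by its maximum, we obtain

$$\tfrac34(0.95)^N(\pi r^2/2)^{n/2}\le\operatorname{vol}U\le(1-1/e)^N\operatorname{vol}(3B)\le(1-1/e)^N(18\pi e/n)^{n/2}.$$

Therefore $1.5^N\le\frac43(576eQ)^{n/2}$. Since $Q>1/16$, this gives $N\le Cn\ln(1+Q)$. ∎

**Remark 2.** The interior point cannot be omitted from the Convergence Theorem either. Take the problems of part I with $\rho=1/(2\sqrt n)$, and consider $(f_a(x)+t)/2$ on $D\times\{0\}$. These functions are pseudoconvex on that set and satisfy (A) and (G) with $\varkappa=\gamma=1$ and $\theta=1/2$. Their germs carry the same information as those of $f_a$. For $\delta\le\bar\delta/2$, every randomized method therefore needs $cn\ln(1/\delta)$ queries to find a $\delta$-solution with probability $1/2$. On sets without interior, (A) and (G) alone thus give no dimension-free rate.

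We do not know whether (10) is sharp for $\sigma<1$. Nor have we found the optimal power of $\theta$ for arbitrary methods on the class of Complexity Theorem 1. For small $\delta$ and large dimension, that theorem shows that a deterministic method needs $c\,\theta^{-1}\delta^{-1/2}$ queries. By (3) and (7) these functions are quasar-convex with a parameter at least $c\theta^2$, so the accelerated method of [10, Theorem 5] needs at most $C\theta^{-2}\delta^{-1/2}$ queries, up to logarithmic factors.

**Literature Cited**

1. G. Braun, C. Guzmán, and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory," *IEEE Trans. Inform. Theory*, **63**, No. 7, 4709–4724 (2017).
2. C. A. De Bernardi and L. Veselý, "Extending quasiconvex functions from uniformly convex sets," arXiv:2603.05206 (2026).
3. Z. R. Gabidullina, "Relaxation methods with step regulation for solving constrained optimization problems," *J. Math. Sci.*, **73**, No. 5, 538–543 (1995).
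4. B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, **10**, 1257–1261 (1960).
5. C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, **31**, No. 1, 1–14 (2015).
6. O. Hinder, A. Sidford, and N. S. Sohoni, "Near-optimal methods for minimizing star-convex functions and beyond," arXiv:1906.11985 (2019).
7. C. G. Khatri, "On certain inequalities for normal distributions and their applications to simultaneous confidence bounds," *Ann. Math. Statist.*, **38**, 1853–1867 (1967).
8. K. C. Kiwiel, "Convergence and efficiency of subgradient methods for quasiconvex minimization," *Math. Program.*, **90**, 1–25 (2001).
9. J. E. Martínez-Legaz, "On lower subdifferentiable functions," in: *Trends in Mathematical Optimization*, Birkhäuser, Basel (1988), pp. 197–232.
10. D. Martínez-Rubio, "Smooth quasar-convex optimization with constraints," arXiv:2510.01943 (2025).
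11. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York (1983).
12. F. Plastria, "Lower subdifferentiable functions and their minimization by cutting planes," *J. Optim. Theory Appl.*, **46**, No. 1, 37–53 (1985).
13. Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, **62**, 626–633 (1967).
14. "Optimal oracle complexity across all dimensions with quadratic work per iteration," arXiv:2612.37288 (2026).
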